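# A Short Proof of Global Convergence for a Nonmonotone Algorithm of Moving Asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Wang (2013) combined moving asymptotes with a line search rule based on a relaxed average of recent function values. The weights are bounded away from zero and the relaxation exponents are summable. This note gives a short, self-contained proof of their convergence theorem. If the objective is differentiable and bounded below on the relevant level set, then every infinite sequence satisfying their forcing-function rule stays in that set and its gradients tend to zero. One trial point replaces the explicit solution of the subproblem, and one change of variables removes the relaxation. The backtracking version is also treated, for a continuous objective whose gradient is Lipschitz on the level set.

**Key words:** Moving asymptotes, nonmonotone line search, forcing function, global convergence

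## INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

and with iterations $x^{k+1}=x^k+\alpha^k s^k$. Throughout, $f_k=f(x^k)$, $g^k=\nabla f(x^k)$ and $\|\cdot\|$ is the Euclidean norm.

The Method of Moving Asymptotes (MMA) of Svanberg (1987) obtains $s^k$ from a separable convex model. In 2012, Hu *et al.* proposed the model used below for Eq. 1.

Nonmonotone choices of $\alpha^k$ go back to Grippo *et al.* (1986), who compared $f_{k+1}$ with the largest of several recent values. In 2002, Sun *et al.* expressed the required decrease through a forcing function. In 2008, Yu and Pu used the larger of $f_k$ and a weighted average of recent values, a reference value also found in Ulbrich (2001).

In 2013, building on Hu and Ni (2010), Hu and Wang multiplied the average by a relaxation factor, so that $f_k$ may exceed $f_0$. Their main result, Theorem 2 of their paper, is that $\|g^k\|\to0$ for MMA directions under this rule. Their proof has three ingredients:

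- A formula in three cases for the solution of the subproblem
- An angle estimate, whose proof is referred to Hu *et al.* (2012)
- A long induction that carries the accumulated relaxation factors and decrease terms through the averages

Later general analyses include Ahookhosh and Ghaderi (2017), Grapiglia and Sachs (2021, Corollary 3.2) and Liu *et al.* (2026, Lemma 3.7). These results assume a bounded level set and a reference value between $f_k$ and the recent maximum. The relaxed average can lie on either side of that interval, so they do not apply as stated.

The proof below needs none of the three ingredients. Descent follows from evaluating the model at one point. A substitution turns the relaxed rule into an unrelaxed one, after which the maximum of the recent values visibly drops every $M+1$ steps, where $M$ is the memory length. No outside result is used.

Several of the ideas are classical. The trial point is the Cauchy point device of trust region theory (Conn *et al.*, 2000). MMA models appear as a linear term plus a nonnegative remainder in Svanberg (2002). Monotonicity of the recent maximum is due to Grippo *et al.* (1986), and its decrease over blocks is used by Dai (2002). Sequences dominated by averages of their predecessors were studied by Copson (1970). The substitution is a multiplicative analogue of the familiar trick of adding the tail of a summable error series, and we have not seen it applied to this rule. We know Hu and Ni (2010) and Hu *et al.* (2012) only through the account of Hu and Wang.

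The next section states the algorithm and proves the descent estimate. The section after it proves convergence.

## NONMONOTONE ALGORITHM OF MOVING ASYMPTOTES

**The search direction:** Fix $c_1>0$, $0<c_2<1$, $\tau>0$ and $\mu>1$. At iteration $k$, write $g=g^k$ and choose $\eta_i>0$ and $a_i,b_i\ge\tau\|g\|+\eta_i$. Hu and Wang prescribe particular $\eta_i$ and take $a_i=b_i$, but any choice will do. Put

$$d_i=\frac{\mu(1-c_2)}{c_1^2(\tau\|g\|+\eta_i)},\qquad
\phi_i(s_i)=\begin{cases}(g_i-d_i)s_i+\dfrac{d_ia_i^2}{a_i-s_i}-d_ia_i, & g_i\ge0,\\[2ex] (g_i+d_i)s_i+\dfrac{d_ib_i^2}{b_i+s_i}-d_ib_i, & g_i<0.\end{cases}$$

These are their model functions, with their $\kappa_i=g_i\mp d_i$ substituted. The direction $s^k$ solves

$$\min\ \Phi(s)=\sum_{i=1}^n\phi_i(s_i)\quad\text{s.t.}\quad-\min\{c_1,c_2b_i\}\le s_i\le\min\{c_1,c_2a_i\}. \tag{2}$$

In particular, $\|s^k\|\le c_1\sqrt n$. Write $D_k=-(g^k)^Ts^k$.

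**Lemma 1:** For every $\varepsilon>0$ there is $\omega>0$, independent of $k$, such that $\|g^k\|\ge\varepsilon$ implies $D_k\ge\omega$. Hence $D_k>0$ whenever $g^k\ne0$, and $D_k\to0$ implies $\|g^k\|\to0$.

**Proof:** Since $a^2/(a-s)=a+s+s^2/(a-s)$ and $b^2/(b+s)=b-s+s^2/(b+s)$,

$$\Phi(s)=g^Ts+\sum_{g_i\ge0}\frac{d_is_i^2}{a_i-s_i}+\sum_{g_i<0}\frac{d_is_i^2}{b_i+s_i}. \tag{3}$$

The denominators are positive on the feasible set, so $g^Ts^k\le\Phi(s^k)$.

Let $\|g\|\ge\varepsilon$ and $C=\mu(1-c_2)/(c_1\tau\varepsilon)^2$. Then $a_i,b_i\ge\tau\varepsilon$ and $d_i\le C\tau\varepsilon$. Take

$$v=-\theta\,\frac{g}{\|g\|},\qquad\theta=\min\Big\{c_1,\ c_2\tau\varepsilon,\ \frac{\varepsilon}{2C}\Big\}.$$

This point is feasible because $|v_i|\le\theta$. Since $v_i$ and $g_i$ have opposite signs, every denominator in Eq. 3 is at least $\tau\varepsilon$ at $s=v$. Therefore

$$-D_k\le\Phi(s^k)\le\Phi(v)\le-\theta\varepsilon+C\theta^2\le-\theta\varepsilon/2,$$

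and we may take $\omega=\theta\varepsilon/2$. ∎

**The step length:** Fix an integer $M\ge1$, constants $\lambda\ge1$, $\gamma>0$, $\beta>0$, and numbers $h_k\ge0$ with $\sum_k h_k\le\gamma$. Let $m(k)=\min\{k,M-1\}$ and choose weights $\lambda_{kr}\ge\beta$ with $\sum_{r=0}^{m(k)}\lambda_{kr}=1$. Define

$$A_k=\sum_{r=0}^{m(k)}\lambda_{kr}f_{k-r},\qquad
\mu_k=\begin{cases}\lambda^{h_k},&A_k>0,\\ \lambda^{-h_k},&A_k\le0.\end{cases}$$

A function $\sigma:[0,\infty)\to[0,\infty)$ is a *forcing function* if $\sigma(t^k)\to0$ always implies $t^k\to0$. For a fixed such $\sigma$, the rule of Hu and Wang (their Eq. 22) is

$$f_{k+1}\le\mu_kA_k-\sigma(t^k),\qquad t^k=D_k/\|s^k\|. \tag{4}$$

Their implementation finds the step by backtracking.

**Algorithm 1:** Given $x^0$ and $\rho\in(0,1/2)$, repeat the following for $k=0,1,\dots$

- **Step 1:** Stop if $g^k=0$. Otherwise obtain $s^k$ from Eq. 2.
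- **Step 2:** Starting from $\alpha=1$, multiply $\alpha$ by factors in $[0.01,0.99]$ until
$$f(x^k+\alpha s^k)\le\mu_kA_k-\rho\alpha D_k. \tag{5}$$
- **Step 3:** Set $\alpha^k=\alpha$ and $x^{k+1}=x^k+\alpha^ks^k$.

We have set the stopping tolerance to zero. As in the original theorem, the convergence statements concern infinite sequences, so $g^k\ne0$ and a step is accepted at every iteration. The level set is

$$\Omega=\{x\in\mathbb R^n: f(x)\le\lambda^\gamma|f_0|\}.$$

## GLOBAL CONVERGENCE

For $h\ge0$, define

$$T_h(y)=\max\{\lambda^hy,\ \lambda^{-h}y\}.$$

This map multiplies positive numbers by $\lambda^h$ and all others by $\lambda^{-h}$. Thus $\mu_kA_k=T_{h_k}(A_k)$.

**Lemma 2:** The maps $T_h$ have the following properties:

- (a) $T_h$ is convex and increasing, with slopes at least $\lambda^{-h}$
- (b) $y\le T_h(y)\le T_{h'}(y)$ when $h\le h'$
- (c) $T_h\circ T_{h'}=T_{h+h'}$

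**Proof:** Part (a) holds because $T_h$ is the maximum of two linear functions with such slopes. Since $T_h$ preserves signs, (b) and (c) can be read off separately for $y>0$ and $y\le0$. ∎

**Theorem 1:** Let $A_k$ and $\mu_k$ be formed as above from a real sequence $\{f_k\}$. Suppose that $f_{k+1}\le\mu_kA_k-\delta_k$ with $\delta_k\ge0$ for all $k$. Then $f_k$ and $\mu_kA_k$ never exceed $\lambda^\gamma|f_0|$. If $\{f_k\}$ is bounded below, then $\delta_k\to0$.

**Proof:** Apply to each value all the relaxation that is still to come. That is, put

$$H_k=\sum_{i\ge k}h_i,\qquad u_k=T_{H_k}(f_k),\qquad U_k=\max_{0\le r\le m(k)}u_{k-r},\qquad c=\lambda^{-\gamma}.$$

Applying $T_{H_{k+1}}$ to $f_{k+1}+\delta_k\le T_{h_k}(A_k)$ gives

$$u_{k+1}+c\,\delta_k\ \le\ T_{H_k}(A_k)\ \le\ \sum_{r=0}^{m(k)}\lambda_{kr}u_{k-r}\ \le\ U_k. \tag{6}$$

The first inequality uses Lemma 2(a) and (c). The second uses convexity and Lemma 2(b), since $H_k\le H_{k-r}$.

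By Eq. 6, $U_k$ is nonincreasing. By Lemma 2(b) and Eq. 6, both $f_k$ and $\mu_kA_k$ are at most $U_k\le U_0\le\lambda^\gamma|f_0|$.

Now fix $k$. The value $u_{k+1}\le U_k-c\delta_k$ occurs, with weight at least $\beta$, in each of the next $M$ averages in Eq. 6. All other values in those averages are at most $U_k$. Hence $u_{k+2},\dots,u_{k+M+1}$ are all at most $U_k-\beta c\delta_k$, which says that

$$\beta c\,\delta_k\le U_k-U_{k+M+1}. \tag{7}$$

If $\{f_k\}$ is bounded below, then so is $U_k\ge f_k$. Thus $U_k$ converges, and Eq. 7 gives $\delta_k\to0$. ∎

The theorem of Hu and Wang follows at once.

**Theorem 2:** Let $f$ be differentiable and bounded below on $\Omega$. Let $\{x^k\}$ be an infinite sequence with $g^k\ne0$, whose directions solve Eq. 2 and whose steps satisfy Eq. 4. Then $\{x^k\}\subset\Omega$ and

$$\lim_{k\to\infty}\|g^k\|=0.$$

**Proof:** By Lemma 1, $t^k$ is well defined and positive. Theorem 1 with $\delta_k=\sigma(t^k)$ shows that $x^k\in\Omega$. So $\{f_k\}$ is bounded below, and the same theorem gives $\sigma(t^k)\to0$. Hence $t^k\to0$ and $D_k\le c_1\sqrt n\,t^k\to0$. Lemma 1 now gives $\|g^k\|\to0$. ∎

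This completes the proof of the main result. The original statement also assumes a Lipschitz gradient and bounded step lengths, neither of which was needed.

Hu and Wang regard Eq. 5 as an instance of Eq. 4. Its decrease term depends on $\alpha$, however, so we justify convergence of the backtracking version separately. The Lipschitz condition is used only here.

**Corollary 1:** Let $f$ be continuous on $\mathbb R^n$, and differentiable and bounded below on $\Omega$. Suppose that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in\Omega$. Then every infinite sequence generated by Algorithm 1 lies in $\Omega$ and satisfies $\|g^k\|\to0$.

**Proof:** Theorem 1 with $\delta_k=\rho\alpha^kD_k$ gives $x^k\in\Omega$ and $\alpha^kD_k\to0$.

Suppose that $\alpha^k<1$, and let $\alpha'\le100\alpha^k$ be the last rejected trial. The function $q(\alpha)=f(x^k+\alpha s^k)+\rho\alpha D_k$ is continuous, and $q(\alpha^k)\le\mu_kA_k<q(\alpha')$. Let $\xi$ be the largest point of $[\alpha^k,\alpha']$ with $q(\xi)\le\mu_kA_k$, and put $y=x^k+\xi s^k$.

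Since $f(y)\le\mu_kA_k$, Theorem 1 gives $y\in\Omega$. Since $q>q(\xi)$ on $(\xi,\alpha']$, we have $q'(\xi)\ge0$. Therefore

$$(1-\rho)D_k\le(\nabla f(y)-g^k)^Ts^k\le L\xi\|s^k\|^2\le100Lnc_1^2\,\alpha^k.$$

So for each $k$, either $D_k=\alpha^kD_k$ or $(1-\rho)D_k^2\le100Lnc_1^2\,\alpha^kD_k$. Thus $D_k\to0$, and Lemma 1 applies. ∎

**Remark:** Neither the original theorem nor the results above assert that an acceptable step exists. If $\mu_kA_k<f_k$, all sufficiently short steps are rejected. The safeguard of Yu and Pu avoids this: replace $A_k$ by $\max\{f_k,A_k\}$, also in the definition of $\mu_k$. The reference value is then at least $f_k$, so Step 2 terminates because $D_k>0$.

The proofs still apply. The average in Eq. 6 becomes the larger of that average and $u_k$. This gives $u_{j+1}\le\max\{u_j,\ U_k-\beta c\delta_k\}$ for $j=k+1,\dots,k+M$. Since $u_{k+1}\le U_k-\beta c\delta_k$, Eq. 7 follows as before.

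## CONCLUSION

The convergence theorem of Hu and Wang rests on two short estimates. Comparison with one feasible point shows that the MMA direction descends uniformly while the gradient stays away from zero. The substitution $u_k=T_{H_k}(f_k)$ removes the relaxation and yields one nonincreasing sequence $U_k$, which both confines the iterates to $\Omega$ and forces the decrease terms to vanish. The algorithm itself is unchanged, and we refer to Hu and Wang (2013) for numerical experiments.

## REFERENCES

Ahookhosh, M. and S. Ghaderi, 2017. On efficiency of nonmonotone Armijo-type line searches. Applied Math. Modell., 43: 170-190.

Conn, A.R., N.I.M. Gould and Ph.L. Toint, 2000. Trust-Region Methods. SIAM, Philadelphia.

Copson, E.T., 1970. On a generalisation of monotonic sequences. Proc. Edinburgh Math. Soc., 17: 159-164.

Dai, Y.H., 2002. On the nonmonotone line search. J. Optim. Theory Appl., 112: 315-330.

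Grapiglia, G.N. and E.W. Sachs, 2021. A generalized worst-case complexity analysis for non-monotone line searches. Numer. Algorithms, 87: 779-796. (Numbering as in arXiv:1911.06072.)

Grippo, L., F. Lampariello and S. Lucidi, 1986. A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal., 23: 707-716.

Hu, P. and Q. Ni, 2010. A relaxation nonmonotone line search method. J. Numer. Methods Comput. Appl., 3: 191-199.

Hu, P., Z.H. Jia and Q. Ni, 2012. A new algorithm of moving asymptotes for solving unconstrained optimization problems. Chin. J. Eng. Math., 3: 366-374.

Hu, P. and Z. Wang, 2013. A nonmonotone algorithm of moving asymptotes for solving unconstrained optimization problems. Inform. Technol. J., 12: 4082-4088.

Liu, P., B. Mordukhovich and H. Shen, 2026. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320.

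Sun, W.Y., J.Y. Han and J. Sun, 2002. Global convergence of nonmonotone descent methods for unconstrained optimization problems. J. Comput. Applied Math., 146: 89-98.

Svanberg, K., 1987. The method of moving asymptotes: A new method for structural optimization. Int. J. Numer. Methods Eng., 24: 359-373.

Svanberg, K., 2002. A class of globally convergent optimization methods based on conservative convex separable approximations. SIAM J. Optim., 12: 555-573.

Ulbrich, M., 2001. Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems. SIAM J. Optim., 11: 889-917.

Yu, Z.S. and D.G. Pu, 2008. A new nonmonotone line search technique for unconstrained optimization. J. Comput. Applied Math., 219: 134-144.
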